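\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{hypothesis}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Optimal portfolio choice with path dependent benchmarked labor income: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the portfolio problem of Djehiche, Gozzi, Zanco and Zanella, in which an agent with power utility borrows against a labor income that solves a linear delay equation of McKean--Vlasov type. We give a short proof of their formulas for the value function and the unique optimal strategy, for every risk aversion $\gamma\in(0,1)\cup(1,\infty)$ and every nonnegative initial total wealth. No Hilbert space formulation, spectral theory or HJB equation is needed. One integral identity removes the delay, and the classical budget inequality then yields both the finiteness of human capital and the optimality of the strategy.

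We assume Merton's well-posedness condition and the positivity of two effective discount rates, and we take controls that are locally integrable in time. The last two conventions correct slips in the printed hypotheses, and we show by examples that corrections are needed.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider an agent who consumes, buys life insurance and trades in a Black--Scholes market, and who may borrow up to the market value of her future wages, called her human capital. The wage rate follows
\begin{equation}\label{eq:mkv}
\dd y(t)=\Big[\epsilon\big(y(t)-\E[y(t)]\big)+\mu_y y(t)+\int_{-d}^0\phi(s)y(t+s)\,\dd s\Big]\dd t+y(t)\sigma_y\cdot\dd Z(t).
\end{equation}
The integral makes wages depend on their past, and the first term ties them to the population average. The model is due to Djehiche, Gozzi, Zanco and Zanella \cite{DGZZ} and extends those of \cite{DL,BGP}. Their main result \cite[Theorems 5.9 and 6.1]{DGZZ} gives the value function and the unique optimal strategy in closed form.

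The proof in \cite{DGZZ} has two parts. The first computes the human capital by the method of Biffis, Goldys, Prosdocimi and Zanella \cite{BGPZ}. After a change of measure, the conditional mean of $y$ is lifted to a Hilbert space. One then locates the spectrum of the generator, uses eventual compactness to bound the growth of the semigroup, and computes the resolvent. The second part solves an infinite dimensional HJB equation, analyzes the paths that reach the boundary of the constraint, and proves a verification theorem. This is carried out for $\gamma<1$; for $\gamma>1$ the reader is referred to a separate argument in \cite{BGP}.

Short substitutes for the second part are known. Adding capitalized wages to wealth goes back to Merton \cite{M}. The resulting problem can be solved by the martingale method of Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}, which we follow, or by the primal arguments of \cite{HHJ,BDFG}. These methods leave the first part untouched. The only proof we know of the infinite horizon formula for human capital is the spectral one, on which \cite{BGP} and \cite{BGZ} also rely. The closest argument to ours is that of Biagini, Biffis, Gozzi and Zanella \cite[Proposition 3.4]{BBGZ}, who verify a candidate for human capital by It\^o's formula in a Hilbert space. In their model wages stop at a fixed date, so the question of long run growth, which is the one the spectral theory answers, does not arise.

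In this paper both parts are derived from the budget inequality: a nonnegative wealth process cannot finance a nonnegative flow that is worth more than the initial wealth. Adding to $y$ a suitable integral of its past cancels the delay term and produces the candidate for human capital. The main observation is that the same construction, applied to $|y|$ and $|\E[y]|$ with the kernel $|\phi|$, produces a \emph{nonnegative} process that finances at least a positive multiple of $|y|+|\E[y]|$. Hence wages have finite value, and this replaces the spectral analysis. The other ingredients are classical. Integral corrections of this type occur in Artstein's reduction \cite{A} and in the bilinear form and the Lyapunov functionals of delay equations \cite{HVL}, and the kernel and constants we use are those of \cite{BGPZ,DGZZ}. No result of the papers above is assumed. We use only basic It\^o calculus and the existence theorem for Lipschitz stochastic equations.

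We work under Assumptions \ref{hp:K} and \ref{hp:gamma} below, with controls that are locally integrable in time. This departs from the printed hypotheses of \cite{DGZZ} in two details, and in each the literal statement is false; see Subsection \ref{sub:why} and Remark \ref{rm:class}. Assumption \ref{hp:K} is the condition that the proof in \cite{DGZZ} actually uses.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:problem} sets out the model and the assumptions.
\item Section \ref{sec:constraint} computes the human capital.
\item Section \ref{sec:general} solves the general problem, in which income and benchmark may have different initial data (Theorem \ref{th:general}).
\item Section \ref{sec:back} deduces the result for \eqref{eq:mkv} (Theorem \ref{th:main}). The Appendix proves a complement that the two theorems do not need.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

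Let $Z$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The market has interest rate $r$, drift $\mu\in\R^n$ and invertible volatility matrix $\sigma$. The mortality rate is $\delta>0$. Put
\[
R=r+\delta,\qquad \kappa=\sigma^{-1}(\mu-r\mathbf 1),\qquad
\xi(t)=\exp\big(-(R+\tfrac12|\kappa|^2)t-\kappa\cdot Z(t)\big).
\]
In \eqref{eq:mkv} we take $d>0$, $\epsilon,\mu_y\in\R$, $\sigma_y\in\R^n$ and $\phi\in L^2(-d,0)$. The initial datum is $y(0)=x_0\in\R$ and $y=x_1\in L^2(-d,0)$ on $[-d,0)$. No signs are imposed on $\epsilon$, $\phi$, $x_0$ or $x_1$.

A \emph{strategy} is a predictable triple $\pi=(c,B,\theta)$ of consumption $c\ge0$, bequest target $B\ge0$ and risky holdings $\theta\in\R^n$, with $\int_0^T(c+B+|\theta|^2)\,\dd t<\infty$ a.s.\ for every $T$. Strategies that agree $\dd t\otimes\PP$-a.e.\ are identified. Wealth before death satisfies
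\begin{equation}\label{eq:W}
\dd W=(RW+y-c-\delta B)\,\dd t+\sigma^\top\theta\cdot(\dd Z+\kappa\,\dd t),\qquad W(0)=w.
\end{equation}
Fix $\rho,k>0$ and $\gamma\in(0,1)\cup(1,\infty)$, with $0^{1-\gamma}=+\infty$ if $\gamma>1$. The \emph{original problem} is to maximize
\[
J(\pi)=\E\int_0^\infty e^{-(\rho+\delta)t}\,U(c(t),B(t))\,\dd t,\qquad
U(c,B)=\frac{c^{1-\gamma}+\delta(kB)^{1-\gamma}}{1-\gamma},
\]
over the strategies such that, for every $t\ge0$, almost surely
\begin{equation}\label{eq:constraint}
W(t)+HC(t)\ge0,\qquad HC(t):=\xi(t)^{-1}\,\E_t\int_t^\infty\xi(s)y(s)\,\dd s .
\end{equation}

For a process $u$ and a kernel $\psi\in L^2(-d,0)$ we write
\[
\|u\|=\E\int_0^\infty\xi(t)|u(t)|\,\dd t,\qquad D_\psi u(t)=\int_{-d}^0\psi(s)u(t+s)\,\dd s .
\]
As in \cite{DGZZ}, we make the benchmark a second state variable $m$ (called $e$ there):
\begin{equation}\label{eq:system}
\dd y=\big[(\epsilon+\mu_y)y-\epsilon m+D_\phi y\big]\dd t+y\,\sigma_y\cdot\dd Z,\qquad
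\dd m=\big[\mu_y m+D_\phi m\big]\dd t .
\end{equation}
Until Section \ref{sec:back}, the initial data of $y$ and $m$ are two arbitrary elements of $\R\times L^2(-d,0)$.

\begin{remark}\label{rm:wellposed}
Consider a stochastic equation whose nonanticipating coefficients are Lipschitz for the supremum norm of the path, and locally bounded in time at the zero path. For each deterministic starting point it has a unique strong solution, whose supremum on bounded intervals is square integrable \cite[Section V.11]{RW}. This applies to \eqref{eq:system}, since $\phi\in L^1$ and, by Cauchy--Schwarz, the initial data contribute a bounded deterministic drift. Thus $m$ is deterministic and
\begin{equation}\label{eq:moment}
\E\sup_{0\le t\le T}y(t)^2<\infty\qquad\text{for every }T.
\end{equation}
If the two initial data coincide, $u=\E[y]-m$ solves $u'=(\epsilon+\mu_y)u+D_\phi u$ with zero datum. Gronwall's lemma gives $m=\E[y]$, so $y$ solves \eqref{eq:mkv}. Conversely, if $y$ satisfies \eqref{eq:mkv} and \eqref{eq:moment}, taking expectations shows that $(y,\E[y])$ solves \eqref{eq:system}.
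\end{remark}

For $s\in[-d,0]$ and $j=1,2$ define
\begin{gather*}
G(s)=\int_{-d}^s e^{-R(s-\tau)}\phi(\tau)\,\dd\tau,\qquad
\wt G(s)=\int_{-d}^s e^{-R(s-\tau)}|\phi(\tau)|\,\dd\tau,\\
a_1=R-\mu_y-\epsilon+\sigma_y\cdot\kappa,\qquad a_2=R-\mu_y,\\
K_j=a_j-G(0),\qquad \wt K_j=a_j-\wt G(0).
\end{gather*}

\begin{hypothesis}\label{hp:K}
$\wt K_1>0$ and $\wt K_2>0$.
\end{hypothesis}

\begin{hypothesis}\label{hp:gamma}
$\rho+\delta-(1-\gamma)\big(R+\frac{|\kappa|^2}{2\gamma}\big)>0$.
\end{hypothesis}

Assumption \ref{hp:K} gives $K_j\ge\wt K_j>0$. Whenever $K_1K_2\neq0$ we set
\[
g_\infty=1/K_1,\qquad h_\infty=g_\infty G,\qquad i_\infty=\epsilon/K_2,
\]
and under Assumption \ref{hp:gamma} we set
\[
\nu=\frac{\gamma}{\rho+\delta-(1-\gamma)\big(R+\frac{|\kappa|^2}{2\gamma}\big)},\qquad
b=1-\frac1\gamma,\qquad f_\infty=(1+\delta k^{-b})\,\nu .
\]

\section{Reformulation of the constraint}\label{sec:constraint}

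\subsection{The budget inequality}

\begin{definition}
A continuous adapted process $X$ \emph{finances} the flow $q$ with \emph{exposure} $\eta$ if
\[
\dd X=(RX-q)\,\dd t+\eta\cdot(\dd Z+\kappa\,\dd t),
\]
where $q$ and $\eta$ are progressively measurable and $|q|+|\eta|^2$ is a.s.\ locally integrable.
\end{definition}

This relation is linear in $(X,q,\eta)$, and by the product rule it implies
\begin{equation}\label{eq:deflate}
\dd(\xi X)+\xi q\,\dd t=\xi(\eta-X\kappa)\cdot\dd Z .
\end{equation}

\begin{lemma}\label{lem:budget}
If $X\ge0$ finances $q\ge0$, then $\E_t\int_t^\infty\xi q\,\dd s\le\xi(t)X(t)$ for all $t$; in particular $\|q\|\le X(0)$. If moreover $X(0)=0$, then $X\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{eq:deflate}, $\xi X+\int_0^\cdot\xi q\,\dd s$ is a nonnegative local martingale, hence a supermartingale. So $\E_t\int_t^T\xi q\,\dd s\le\xi(t)X(t)$, and we let $T\to\infty$. A continuous nonnegative supermartingale that starts at $0$ vanishes identically.
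\end{proof}

\subsection{Removing the delay}

System \eqref{eq:system} says that
\begin{equation}\label{eq:flows}
y\ \text{ finances }\ a_1y+\epsilon m-D_\phi y,\qquad m\ \text{ finances }\ a_2m-D_\phi m,
\end{equation}
with exposures $y\sigma_y$ and $0$.

\begin{lemma}\label{lem:delay}
Let $u$ be continuous and adapted on $[0,\infty)$, and deterministic and square integrable on $[-d,0)$. Then, with zero exposure,
\[
D_Gu\ \text{ finances }\ D_\phi u-G(0)u,\qquad
D_{\wt G}u\ \text{ finances }\ D_{|\phi|}u-\wt G(0)u .
\]
\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
e^{-Rt}D_Gu(t)=\int_{-d}^0e^{R\tau}\phi(\tau)\int_{t+\tau}^te^{-Rs}u(s)\,\dd s\,\dd\tau .
\]
The inner integral is absolutely continuous in $t$, with derivative $e^{-Rt}[u(t)-e^{-R\tau}u(t+\tau)]$. By Fubini's theorem again, the left side is absolutely continuous with derivative $e^{-Rt}[G(0)u(t)-D_\phi u(t)]$. This is the first claim. The second is the first for the kernel $|\phi|$.
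\end{proof}

Adding this to \eqref{eq:flows} cancels the delay: $y+D_Gy$ finances $K_1y+\epsilon m$, and $m+D_Gm$ finances $K_2m$. When $K_1K_2\ne0$, we eliminate $m$ from the flow by setting
\begin{equation}\label{eq:H}
H=g_\infty\big[(y+D_Gy)-i_\infty(m+D_Gm)\big].
\end{equation}
Then
\begin{equation}\label{eq:Hfin}
H\ \text{ finances }\ y\ \text{ with exposure }\ g_\infty y\,\sigma_y .
\end{equation}

\subsection{Identification of the human capital}

We now repeat the last computation with absolute values.

\begin{lemma}\label{lem:finite}
Under Assumption \ref{hp:K}, $\|y\|+\|m\|<\infty$.
\end{lemma}

\begin{proof}
If $u$ finances $q$ with exposure $uv$, for a constant $v\in\R^n$, then $|u|$ finances $\sgn(u)q$ with exposure $|u|v$. Indeed, let $S>0$ be a geometric Brownian motion that finances $0$ with exposure $Sv$. By the product rule, the hypothesis on $u$ is equivalent to $u/S$ being absolutely continuous with derivative $-q/S$. In that case $|u|/S$ is absolutely continuous with derivative $-\sgn(u)q/S$.

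Apply this to \eqref{eq:flows}, add the second relation of Lemma \ref{lem:delay}, and use $|D_\phi u|\le D_{|\phi|}|u|$. We find that
\begin{align*}
X_1&=|y|+D_{\wt G}|y| &&\text{finances a flow }\ \ge\wt K_1|y|-|\epsilon||m|,\\
X_2&=|m|+D_{\wt G}|m| &&\text{finances a flow }\ \ge\wt K_2|m|.
\end{align*}
Hence the nonnegative process $X_1+(|\epsilon|+\wt K_1)\wt K_2^{-1}X_2$ finances a flow $\ge\wt K_1(|y|+|m|)$. Lemma \ref{lem:budget} gives the claim.
\end{proof}

\begin{proposition}\label{prop:HC}
Under Assumption \ref{hp:K}, $HC(t)=H(t)$ a.s.\ for every $t\ge0$.
\end{proposition}

\begin{proof}
By \eqref{eq:deflate} and \eqref{eq:Hfin}, $\xi H+\int_0^\cdot\xi y\,\dd s$ is a local martingale. Its supremum on bounded intervals is integrable, by \eqref{eq:moment} and Cauchy--Schwarz, so it is a martingale:
\begin{equation}\label{eq:T}
\xi(t)H(t)=\E_t\Big[\xi(T)H(T)+\int_t^T\xi y\,\dd s\Big],\qquad T\ge t.
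\end{equation}
For $T\ge d$ and $s\in[-d,0]$ we have $\E_{T+s}\,\xi(T)=e^{Rs}\xi(T+s)$. Therefore, for adapted $u$,
\begin{equation}\label{eq:shift}
\int_d^\infty\E\big[\xi(T)|D_\psi u(T)|\big]\dd T\le\|u\|\int_{-d}^0e^{Rs}|\psi(s)|\,\dd s .
\end{equation}
Since $\|y\|$ and $\|\epsilon m\|$ are finite by Lemma \ref{lem:finite}, \eqref{eq:H} and \eqref{eq:shift} give $\int_d^\infty\E|\xi(T)H(T)|\,\dd T<\infty$. So $\xi(T)H(T)\to0$ in $L^1$ along some sequence $T\to\infty$. Along it, the right side of \eqref{eq:T} converges in $L^1$ to $\xi(t)HC(t)$.
\end{proof}

\subsection{On Assumption \ref{hp:K}}\label{sub:why}

As printed, \cite[Assumption 2.5]{DGZZ} requires $\wt K_1>0$ if $\epsilon<\sigma_y\cdot\kappa$, and $\wt K_2>0$ otherwise. Since $\wt K_2-\wt K_1=\epsilon-\sigma_y\cdot\kappa$, this says only that the larger of the two numbers is positive. In \cite[Subsection 3.5]{DGZZ} that difference is written with the opposite sign, and the assumption is then used to assert that both numbers are positive. Exchanging its two cases gives exactly Assumption \ref{hp:K}.

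The printed version does not suffice. Take $\phi=0$, $\sigma_y=0$, $\mu_y=R+1$, $\epsilon=-2$ and $y(0)=m(0)=1$. Then $\wt K_1=1$ and $\wt K_2=-1$, so the printed condition holds. But $y(t)=m(t)=e^{(R+1)t}$, so $HC\equiv+\infty$, whereas $H(0)=-1$. The constraint \eqref{eq:constraint} is then void, and for $\gamma<1$ the value of the original problem is $+\infty$, however large $\rho$ is.

\section{Solution of the general problem}\label{sec:general}

Suppose $K_1K_2\ne0$. The \emph{total wealth} of a strategy is $\Gamma=W+H$, and $\Gamma_0=w+H(0)$ is its initial value. The strategy is \emph{admissible} if $\Gamma\ge0$; this requires $\Gamma_0\ge0$. The \emph{general problem} is to maximize $J$ over admissible strategies, and $V$ denotes its value. By \eqref{eq:Hfin}, the wealth equation \eqref{eq:W} is equivalent to $\Gamma(0)=\Gamma_0$ and
\begin{equation}\label{eq:Gfin}
\Gamma\ \text{ finances }\ q:=c+\delta B\ \text{ with exposure }\ \sigma^\top\theta+g_\infty y\,\sigma_y .
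\end{equation}
The next result is \cite[Theorem 5.9 and Remark 5.10]{DGZZ}.

\begin{theorem}\label{th:general}
Let Assumption \ref{hp:gamma} hold, let $K_1K_2\ne0$ (as is the case under Assumption \ref{hp:K}), and let $\Gamma_0\ge0$. Under the feedback rule
\begin{equation}\label{eq:feedback}
c=f_\infty^{-1}\Gamma,\qquad B=k^{-b}f_\infty^{-1}\Gamma,\qquad
\theta=(\sigma^\top)^{-1}\Big(\frac{\Gamma}{\gamma}\,\kappa-g_\infty y\,\sigma_y\Big),
\end{equation}
equation \eqref{eq:W} has a unique solution $W^*$, and $\Gamma^*=W^*+H$ satisfies
\begin{equation}\label{eq:Gstar}
\dd\Gamma^*=\Gamma^*\Big(r+\delta+\frac{|\kappa|^2}{\gamma}-f_\infty^{-1}(1+\delta k^{-b})\Big)\dd t+\frac{\Gamma^*}{\gamma}\,\kappa\cdot\dd Z .
\end{equation}
The resulting strategy $\pi^*=(c^*,B^*,\theta^*)$ is the unique optimal strategy, and
\begin{equation}\label{eq:V}
V=\frac{f_\infty^\gamma\,\Gamma_0^{1-\gamma}}{1-\gamma}.
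\end{equation}
If $\Gamma_0=0$, then $\pi^*$ is the only admissible strategy.
\end{theorem}

\begin{proof}
\emph{The candidate.} Under \eqref{eq:feedback}, the flow and the exposure in \eqref{eq:Gfin} are $\Gamma/\nu$ and $\Gamma\kappa/\gamma$. The closed loop equation is therefore equivalent to the linear equation \eqref{eq:Gstar}. By the definition of $\nu$, its unique solution is
\begin{equation}\label{eq:explicit}
\Gamma^*(t)=\Gamma_0\exp\Big(\frac{(r-\rho+\frac12|\kappa|^2)t+\kappa\cdot Z(t)}{\gamma}\Big)
=\Gamma_0\big(e^{(\rho+\delta)t}\xi(t)\big)^{-1/\gamma}.
\end{equation}
This is nonnegative, so $\pi^*$ is admissible. By \eqref{eq:deflate}, $\dd(\xi\Gamma^*)=-\xi\Gamma^*(\nu^{-1}\dd t+b\kappa\cdot\dd Z)$. Hence $e^{t/\nu}\xi(t)\Gamma^*(t)$ is a driftless geometric Brownian motion, and $q^*=c^*+\delta B^*=\Gamma^*/\nu$ satisfies
\begin{equation}\label{eq:exhaust}
\E_t\int_t^\infty\xi q^*\,\dd s=\xi(t)\Gamma^*(t).
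\end{equation}

\emph{Consumption and bequest.} Let $\pi$ be admissible. Lemma \ref{lem:budget}, \eqref{eq:Gfin} and \eqref{eq:exhaust} give $\|q\|\le\Gamma_0=\|q^*\|$. If $\Gamma_0=0$, this forces $(c,B)=(0,0)=(c^*,B^*)$ a.e., and \eqref{eq:V} follows. If $\Gamma_0>0$, put $\lambda=(f_\infty/\Gamma_0)^\gamma$. By \eqref{eq:feedback} and \eqref{eq:explicit},
\[
(c^*)^{-\gamma}=k^{1-\gamma}(B^*)^{-\gamma}=\lambda e^{(\rho+\delta)t}\xi .
\]
The strictly concave function $U$ lies below its tangent plane at $(c^*,B^*)$. By the last display, this reads
\[
e^{-(\rho+\delta)t}\,U(c,B)\le\lambda\xi\Big(\frac{q^*}{1-\gamma}+q-q^*\Big),
\]
with equality exactly where $(c,B)=(c^*,B^*)$. The right side is integrable, and integration gives
\[
J(\pi)\le\frac{\lambda\Gamma_0}{1-\gamma}+\lambda\big(\|q\|-\Gamma_0\big)\le\frac{\lambda\Gamma_0}{1-\gamma}=J(\pi^*).
\]
Thus $\pi^*$ is optimal, \eqref{eq:V} holds, and every optimal strategy has $(c,B)=(c^*,B^*)$ a.e.

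\emph{The portfolio.} Let $\Gamma_0\ge0$, and let $\pi$ be admissible with $(c,B)=(c^*,B^*)$ a.e. Lemma \ref{lem:budget} and \eqref{eq:exhaust} give $\Gamma\ge\Gamma^*$. The difference $\Gamma-\Gamma^*$ starts at $0$ and finances $0$, so it vanishes by the same lemma. Its quadratic variation is $\int_0^\cdot|\sigma^\top(\theta-\theta^*)|^2\dd t$, so $\theta=\theta^*$ a.e. This proves both uniqueness claims.
\end{proof}

\begin{remark}\label{rm:class}
The theorem remains true for any smaller class of strategies that contains $\pi^*$. By \eqref{eq:moment} and \eqref{eq:explicit}, one such class is given by $c,B\in L^1(\Omega\times[0,T])$ and $\theta\in L^2(\Omega\times[0,T])$ for every $T$, as in \cite{BBGZ,BGZ}. In \cite{DGZZ} these conditions are printed with the whole time axis in place of $[0,T]$. That class is covered whenever it contains $\pi^*$, but it need not: if $\kappa=0$, $r=\rho$ and $\Gamma_0>0$, then $c^*$ is a positive constant. So the integrability in \cite{DGZZ} has to be read locally in time.
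\end{remark}

\section{Back to the original problem}\label{sec:back}

We now give $y$ and $m$ the same initial datum and obtain \cite[Theorem 6.1]{DGZZ}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{hp:K} and \ref{hp:gamma} hold. For $(w,x_0,x_1)\in\R\times\R\times L^2(-d,0)$ put
\[
\Gamma_0=w+(1-i_\infty)\Big[g_\infty x_0+\int_{-d}^0h_\infty(s)x_1(s)\,\dd s\Big].
\]
If $\Gamma_0<0$, no strategy satisfies \eqref{eq:constraint}. If $\Gamma_0\ge0$, the original problem has the value
\[
V(w,x_0,x_1)=\frac{f_\infty^\gamma\,\Gamma_0^{1-\gamma}}{1-\gamma}
\]
and a unique optimal strategy. This strategy is \eqref{eq:feedback} evaluated at the total wealth
\begin{align*}
\Gamma^*(t)=W^*(t)&+g_\infty\big(y(t)-i_\infty\E[y(t)]\big)\\
&+\int_{-d}^0h_\infty(s)\big(y(t+s)-i_\infty\E[y(t+s)]\big)\dd s,
\end{align*}
which solves \eqref{eq:Gstar} with $\Gamma^*(0)=\Gamma_0$.
\end{theorem}

\begin{proof}
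By Remark \ref{rm:wellposed}, $m=\E[y]$, so the displayed $\Gamma_0$ and $\Gamma^*$ are $w+H(0)$ and $W^*+H$. By Proposition \ref{prop:HC} and the continuity of $W+H$, the constraint \eqref{eq:constraint} is equivalent to $\Gamma\ge0$. Now apply Theorem \ref{th:general}.
\end{proof}

\begin{remark}\label{rm:sharp}
In Theorem \ref{th:main}, Assumption \ref{hp:K} can be replaced by the weaker requirement that $K_1K_2\neq0$ and $\|y\|<\infty$; see the Appendix. In particular the theorem holds under the printed form of \cite[Assumption 2.5]{DGZZ} whenever its constants are defined and the expected discounted income converges absolutely.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Remark \ref{rm:sharp}]
Assumption \ref{hp:K} served only to ensure $K_1K_2\ne0$ and $\|y\|+\|\epsilon m\|<\infty$. So it is enough to show that $\|y\|<\infty$ makes $p(t)=\epsilon e^{-Rt}m(t)$ integrable on $[0,\infty)$.

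Let $\ell(t)=\E[\xi(t)y(t)]$. Apply \eqref{eq:deflate} to $y$ and take expectations, which \eqref{eq:moment} permits. This gives $p=-\ell'+\E[\xi(D_\phi y-a_1y)]$ a.e. Both $\ell$ and the last expectation are integrable on $[0,\infty)$, by \eqref{eq:moment}, \eqref{eq:shift} and $\|y\|<\infty$. Hence, for each $h>0$, the first term on the right of
\[
|p(t)|\le\frac1h\Big|\int_{t-h}^tp(s)\,\dd s\Big|+\int_{t-h}^t|p'(s)|\,\dd s
\]
is integrable on $[h,\infty)$. Since $p'=\epsilon e^{-Rt}(D_\phi m-a_2m)$, there is $C>0$ such that $\int_0^T|p'|\le C(1+\int_0^T|p|)$ for all $T$. Choose $h=1/(2C)$ and integrate the display over $[h,T]$. We obtain $\int_0^T|p|\le C'+\frac12\int_0^T|p|$ with $C'$ independent of $T$, which proves the claim.
\end{proof}

\end{document}
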